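# A sharp approximation threshold for nearest neighbor search with black-box filters

Claude

*Autonomous unpublished manuscript*

## Abstract

In filtered nearest neighbor search, a query consists of a vector and a predicate, and asks for an approximately closest data point satisfying the predicate. This is at least as hard as deciding whether any point satisfies the predicate. When the predicate is an AND of labels (MultiFilterANN), that decision problem is the subset query problem. We determine exactly when Euclidean vector search can be added to a black-box decision index without raising its exponents.

Suppose the index can be built on any $s$ of the data points with space $s^{1+u}$ and query time $s^v$, where $u>0$ and $0<v<1$. Let $c_*$ be the approximation that optimal data-dependent hashing achieves for *unfiltered* search with these exponents. We prove three results.

- For every approximation above $\sqrt2\,c_*$, filtered search in $\mathbb R^d$ takes space $O(dn^{1+u})$ and expected time $O(dn^v)$, with success probability $0.99$ per query. This holds for every family of predicates, with no dependence on the aspect ratio.
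- For every approximation below $\sqrt2\,c_*$, any scheme that uses the index as a black box loses a polynomial factor in space or time. This holds even if the index can list matches at unit cost.
- If the index reports its matches as a union of precomputed groups, any approximation above $\sqrt{c_*^2+1/2}$ is achievable with the same exponents.

The upper bounds come from a new decomposition of Euclidean point sets, built from a Gaussian random walk that is recentered at a weighted geometric median after every step.

## 1 Introduction

Queries to a vector database often carry hard constraints. A retrieved document may have to contain several keywords, and a recommended product may have to meet a list of specifications. In MultiFilterANN, each data point $x\in\mathbb R^d$ has a label set $S_x\subseteq[m]$. A query $(q,S_q)$ asks for an approximately nearest point among those with $S_q\subseteq S_x$.

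This problem contains both approximate nearest neighbor search (ANN) and the subset query problem. Anonymous (n.d.) ask whether it can be solved about as efficiently as subset queries, and suggest that the subset constraint is the dominant difficulty. Their algorithm does not reach this goal. It starts from a subset query structure with time $n^{1-\delta}$ and obtains $(1+\varepsilon)$-approximate search in time about $n^{1-\varepsilon\delta}$.

The generic alternative, placing a filter index in every hash bucket, has a similar loss. If the index takes time $s^v$ on $s$ points, a query that opens $n^\rho$ buckets of $n^{1-\rho}$ points pays $n^{\rho+v(1-\rho)}$. This exceeds both $n^\rho$ and $n^v$, and raises two questions:

- Can every filter index be turned into a filtered nearest neighbor index with the *same* space and query time, at a constant approximation?
- If so, what is the smallest such approximation, and what happens below it?

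**Our Contributions.** We answer the first question positively for Euclidean distance and indices with power-law bounds, and we find the exact threshold for black-box schemes. For an index with space $s^{1+u}$ and time $s^v$ on every $s$-point subset, the threshold is

$$
C_*(u,v)=\frac1{\sin(\varphi_*/2)},\qquad 
\varphi_*=\arcsin\sqrt{\frac u{1+u}}+\arcsin\sqrt{\frac v{1+u}} .
\tag{1}
$$

- **Above the threshold, the overhead is constant** (Theorem 4.1). For $u>0$, $0<v<1$ and $C>C_*$, our $C$-approximate structure spends only a constant factor more on filter indices than one index on the whole dataset would. Its geometric part uses $O(dn^{1+u})$ space and $O(dn^v)$ expected time.
- **Below the threshold, the black-box overhead is polynomial** (Theorem 5.2). For example, take an index with linear space and $\sqrt n$ query time. Its exponents can be preserved up to arbitrarily small losses exactly when $C\ge1/\sin(\pi/8)\approx2.613$. Unfiltered search achieves these exponents already at approximation $1.848$.
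- **Near approximation 1, the savings multiply** (Theorem 5.3). With emptiness probes of cost $s^{1-\delta}$ and space $n^{1+\varepsilon^2}$, black-box $(1+\varepsilon)$-approximate search needs time $n^{1-O(\varepsilon^2\delta)}$.
- **Groups bypass the threshold** (Theorem 6.1). For an index that outputs precomputed groups, the factor 2 in the squared approximation becomes an additive $1/2$.

The lower bounds concern schemes that reach the filter only through its index. They do not apply to algorithms that exploit the labels directly. The constants in the upper bounds are large, and we make no empirical claims.

## 2 Preliminaries

The dataset $X$ has $n$ points in $\mathbb R^d$, and different points may share a vector. Each point has attributes and a size $w(x)\ge1$. The size can be $1$ or, for instance, the length of the attribute record. We write $w(P)=\sum_{x\in P}w(x)$ and $N=w(X)$. We identify a filter with the set $F\subseteq X$ of points satisfying it. Norms are Euclidean, and algorithms run on a real RAM with Gaussian samples.

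**Definition 2.1 (Filtered ANN).** Given $(q,F)$, report that $F$ is empty, or return $y\in F$ with $\|q-y\|\le C\min_{x\in F}\|q-x\|$. Probabilities and expected times refer to an arbitrary query fixed independently of the randomness of the data structure.

MultiFilterANN is the case $F=\{x:S_q\subseteq S_x\}$.

**Definition 2.2 (Filter index).** A *$(u,v)$-index* for a family of filters can be built on every nonempty $P\subseteq X$. It occupies space at most $s_0\,w(P)^{1+u}$, and correctly decides whether $F\cap P=\emptyset$ in expected time at most $t_0\,w(P)^v$. The coefficients $s_0,t_0\ge1$ may depend on $N$ and on the filter family, but not on $P$.

Throughout, $u\ge0$ and $0\le v<1$. With $\theta=\arctan\sqrt u$, we have $\sin\varphi-\sqrt u\cos\varphi=\sqrt{1+u}\,\sin(\varphi-\theta)$. Hence, for $0\le\varphi\le\pi/2$,

$$
\varphi\le\varphi_*\iff \sqrt v+\sqrt u\cos\varphi\ge\sin\varphi .
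\tag{2}
$$

In particular, $\varphi_*<\pi/2$, and $\varphi_*$ is strictly increasing in $u$ and in $v$. We set $C_*(0,0)=\infty$.

Andoni et al. (2017) solve the unfiltered $c$-approximate near neighbor problem with space exponent $1+u+o(1)$ and query exponent $v+o(1)$ whenever
$$c^2\sqrt v+(c^2-1)\sqrt u\ge\sqrt{2c^2-1}.$$
They also prove that this trade-off is optimal in a model of hashing. Substituting $\cos\varphi=1-1/c^2$ in (2) shows that their condition is $c\ge c_*$, where
$$c_*^2=\frac1{1-\cos\varphi_*},\qquad\text{so that}\qquad C_*=\sqrt2\,c_* .$$

## 3 Related Work

Filtered search has a large empirical literature, including FilteredDiskANN (Gollapudi et al., 2023), ACORN (Patel et al., 2024) and JAG (Xu et al., 2026). Worst-case guarantees have relied on the structure of particular filters. Engels et al. (2024) handle range filters by attaching ANN structures to a segment tree. This follows the classical multi-level method, which works when the filter has a partition tree (Agarwal & Erickson, 1999). Lu & Tao (2023) combine keywords with geometric constraints in constant dimension.

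The closest work is Anonymous (n.d.), which attaches ANN structures to the groups of the subset query structure of Charikar et al. (2002). Later subset query structures are due to Chan (2017), Andoni et al. (2025) and Gajulapalli et al. (2026).

Our techniques build on data-dependent hashing (Andoni et al., 2014; Andoni & Razenshteyn, 2015; Andoni et al., 2017). That line of work already uses recentering, separate Gaussian thresholds for data and queries, and early termination at small clusters. It works at one distance scale and loses $n^{o(1)}$ factors. Choosing a center at which a nonlinear image of the data has mean zero appears in Andoni et al. (2018) and Kush et al. (2021). Our reweighting process is inspired by stochastic localization (Eldan, 2013), and Lemma 6.2 is a relative of the enclosing-ball argument of Goel et al. (2001).

Hypercontractivity is the standard tool for hashing lower bounds (Motwani et al., 2007; Panigrahy et al., 2010; Andoni et al., 2017). The new ingredient in our lower bound is a filter that selects points almost antipodal to the query.

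## 4 Theoretical Analysis

We begin with the main upper bound. Proofs for this section are in Appendix A.

**Theorem 4.1 (Main guarantee).** *Fix $u>0$, $0<v<1$ and $C>C_*(u,v)$. Any $(u,v)$-index yields a data structure for $C$-approximate filtered ANN with success probability $0.99$, space $O((s_0+d)N^{1+u})$ and expected query time $O((t_0+d)N^v)$. The hidden constants depend only on $u$, $v$ and $C$.*

A $(u,v)$-index is also a $(u+\eta,v+\eta)$-index, and $C_*$ is strictly decreasing. So the boundary cases $u=0$, $v=0$ and $C=C_*<\infty$ are covered with an extra factor $N^\eta$, for any $\eta>0$.

**From emptiness to hubs.** Fix a point $o\in\mathbb R^d$ during preprocessing, and call it a *hub*. If we sort a set $P$ by distance from $o$, binary search with the filter index finds the point $y\in F\cap P$ closest to $o$. For every $x\in F\cap P$,
$$\|q-y\|\le\|q-o\|+\|o-x\|.$$
So it suffices to find a hub through which the detour from $q$ to its true neighbor is short.

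For a fixed angle $\varphi\in(0,\pi/2)$, we say that $o$ *catches* $(q,x)$ if
$$\langle q-o,x-o\rangle\le\cos\varphi\,\|q-o\|\,\|x-o\|.$$
This means that $o\in\{q,x\}$, or that the angle at $o$ is at least $\varphi$.

**Lemma 4.2.** *If $o$ catches $(q,x)$, then*
$$\|q-o\|^2+\|x-o\|^2\le\frac{\|q-x\|^2}{1-\cos\varphi}
\qquad\text{and}\qquad
\|q-o\|+\|x-o\|\le\frac{\|q-x\|}{\sin(\varphi/2)} .$$

**The hub tree.** The following statement is the core of the paper. It involves neither filters nor a distance scale.

**Theorem 4.3.** *Fix $u>0$, $0<v<1$ and $0<\varphi<\varphi_*(u,v)$. Every dataset has a random tree whose nodes are nonempty subsets of $X$, with root $X$. Each node has $O(1)$ hubs and $O(d)$ words of routing data. A query vector visits a subtree containing the root, in $O(d)$ time per visited node. Moreover:*

*(a) $\sum_{P}w(P)^{1+u}\le2N^{1+u}$, where the sum is over all nodes.*

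*(b) For every $q$, $\ \mathbb E\sum_{P\text{ visited}}w(P)^v\le2N^v$.*

*(c) For every $q$ and every $x\in X$, with probability at least $1/2$, some visited node contains $x$ and has a hub that catches $(q,x)$.*

To form a child, we repeatedly tilt the weights of the points along a small Gaussian vector, using their directions from the current weighted geometric median. These directions average to zero. The total weight therefore barely changes, and only a small part of the data can become heavy. That part is the child.

Now follow a pair $(q,x)$ through the process. If some median catches the pair, we are done. Otherwise $q$ and $x$ have similar directions at every step, so they have a good chance of entering the child together.

**Consequences.** The same tree returns several neighbors.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.1, fix $1\le k\le n$. With space $O((s_0+d)N^{1+u}\log 2k)$ and expected time $O((t_0+d)k^{1-v}N^v\log2k)$, one can return $\min(k,|F|)$ distinct points of $F$. With probability $0.99$, for all $i$, the $i$-th closest returned point is at most $C$ times as far from $q$ as the $i$-th closest point of $F$.*

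For MultiFilterANN with logarithmically many labels, all of which may appear in a query, we obtain the following.

**Corollary 4.5.** *Fix $\lambda\ge1$ and $0<\delta<1/7$. Suppose subset queries on $s$ sets over at most $2\lambda\log s$ labels can be decided in space $O(s^{1.1})$ and expected time $O(s^{1-\delta})$. Then MultiFilterANN with $m\le\lambda\log n$ can be solved with approximation $\sqrt{2/(1-7\delta)}$, success probability $0.99$, space $O(dn^{1.1})$ and expected time $O(n^{1-\delta}+dn^{1-2\delta})$.*

For large constant $\lambda$, the hypothesis holds with $\delta=\Omega(1/(\lambda\log\lambda))$ (Chan, 2017; Gajulapalli et al., 2026).

**Lesson 1:** Above the threshold, finding a near feasible point has the same exponents as deciding whether a feasible point exists.

## 5 Limits of Black-Box Schemes

We now show that the threshold cannot be lowered. All sizes in this section are $1$, and the proofs are in Appendix B.

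**Definition 5.1 (Black-box scheme).** A randomized scheme sees the vectors of $X$ and selects a family $\mathcal B$ of subsets to index. Its space charge is $\sum_{B\in\mathcal B}|B|^{1+u}$.

At query time it sees $q$, and learns about the arbitrary filter $F\subseteq X$ only through adaptive probes. An *emptiness probe* of $B\in\mathcal B$ costs $|B|^v$ and tells whether $F\cap B=\emptyset$. A *listing probe* also permits further requests, at unit cost each. Each request returns the next point of $F\cap B$, in an order chosen by the index, or says that none remains.

All other computation and storage are free. The scheme must answer every query correctly with probability $0.9$, whatever the listing order. We write $\mathsf S$ for its expected space charge and $\mathsf T$ for its worst-case expected query charge.

The structure of Theorem 4.1 is such a scheme and uses only emptiness probes. Pre-filtering is a listing probe of $X$. Post-filtering, and searching a label-independent graph with membership tests, use probes of singletons.

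**Theorem 5.2 (The threshold is sharp).** *Fix $u\ge0$, $0\le v<1$ and $1\le C<C_*(u,v)$. There is $\eta>0$ such that, for infinitely many $n$, some dataset of $n$ points in $\{\pm1\}^{O(\log n)}$ forces every $C$-approximate black-box scheme, even with listing probes, to have*
$$\mathsf S\ge n^{1+u+\eta}\qquad\text{or}\qquad \mathsf T\ge n^{v+\eta}.$$

**Where the $\sqrt2$ comes from.** In unfiltered search on the cube, a random point is nearly orthogonal to the query. It is an acceptable answer once the approximation is large enough. Our filter removes such points and keeps only the true neighbor and the points nearly antipodal to the query. These *decoys* are about $\sqrt2$ times as far away as a random point. A probe is useful only if it contains few decoys, and by concentration of measure a large set rarely does.

The hard queries also lie in the cube, where Hamming distance is proportional to squared Euclidean distance. Theorems 4.1 and 5.2 therefore also give the exact black-box threshold for Hamming distance, namely $C_*^2$.

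As $v\to1$, the threshold decreases to $\sqrt2$. Thus even a very slow sublinear index cannot absorb the cost of vector search at approximation $\sqrt2$. Near approximation $1$, most of its advantage over a linear scan disappears.

**Theorem 5.3.** *There is an absolute constant $K$ with the following property. Fix $\varepsilon,\delta\in(0,1)$, and let $u=0$ and $v=1-\delta$. For all large $n$, there is an $n$-point dataset in dimension $O(\log n)$ on which every $(1+\varepsilon)$-approximate black-box scheme with emptiness probes and $\mathsf S\le n^{1+\varepsilon^2}$ has*
$$\mathsf T+1\ge n^{1-K\varepsilon^2\delta}/40 .$$

**Lesson 2:** For black-box schemes, filtered search can be polynomially more expensive than both of its parts. This happens throughout the range $c_*\le C<\sqrt2\,c_*$.

## 6 Our Algorithm for Group Indices

Some indices reveal more than the probes of Definition 5.1. The structure of Charikar et al. (2002), for example, works with precomputed groups that are entirely feasible or entirely infeasible.

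We call a $(u,v)$-index a *group index* if it has two further properties. When built on $P$, it fixes at most $s_0w(P)^{1+u}$ nonempty subsets of $P$, called groups, which need not be stored explicitly. Within its query time, it outputs pointers to groups whose union is $F\cap P$. We assume nothing about the sizes or overlaps of the groups, so building an ANN structure on each may be far too expensive.

**Theorem 6.1.** *Fix $u>0$, $0<v<1$ and $C>\sqrt{c_*^2+1/2}$. Any $(u,v)$ group index yields a data structure for $C$-approximate filtered ANN with success probability $0.99$, space $O(ds_0N^{1+u})$ and expected query time $O(dt_0N^v)$.*

Since $\sqrt{c_*^2+1/2}\le c_*+1/(4c_*)$, this nearly matches unfiltered hashing. We use the hub tree again, and store one random representative per group and hub. The next lemma supplies the distribution.

**Lemma 6.2.** *For every nonempty finite set of points $G$ and every $o\in\mathbb R^d$, there is a distribution $\pi$ on $G$ such that, for all $q\in\mathbb R^d$ and $x\in G$,*
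$$\mathbb E_{y\sim\pi}\|q-y\|^2\le\|q-o\|^2+\|x-o\|^2+\tfrac12\|q-x\|^2 .$$

Both proofs are in Appendix C. We do not know whether the additive $1/2$ in Theorem 6.1 is necessary.

**Lesson 3:** A constant number of representatives per group recovers most of the approximation lost to black-box access.

## References

P. K. Agarwal and J. Erickson. Geometric range searching and its relatives. In *Advances in Discrete and Computational Geometry*, 1999.

A. Andoni, P. Indyk, H. L. Nguyen, and I. Razenshteyn. Beyond locality-sensitive hashing. In *SODA*, 2014.

A. Andoni, S. Jiang, and O. Weinstein. A framework for building data structures from communication protocols. In *STOC*, 2025. arXiv:2506.20761.

A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. Hölder homeomorphisms and approximate nearest neighbors. In *FOCS*, 2018.

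A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

Anonymous. Graph-based algorithms for nearest neighbor search with multiple filters. Manuscript under double-blind review, n.d.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. In *SoCG*, 2017.

M. Charikar, P. Indyk, and R. Panigrahy. New algorithms for subset query, partial match, orthogonal range searching, and related problems. In *ICALP*, 2002.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

J. Engels, B. Landrum, S. Yu, L. Dhulipala, and J. Shun. Approximate nearest neighbor search with window filters. In *ICML*, 2024.

K. Gajulapalli, A. Golovnev, S. King, and S. Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798, 2026.

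A. Goel, P. Indyk, and K. Varadarajan. Reductions among high dimensional proximity problems. In *SODA*, 2001.

S. Gollapudi et al. Filtered-DiskANN: Graph algorithms for approximate nearest neighbor search with filters. In *The Web Conference*, 2023.

D. Kush, A. Nikolov, and H. Tang. Near neighbor search via efficient average distortion embeddings. In *SoCG*, 2021.

S. Lu and Y. Tao. Indexing for keyword search with structured constraints. In *PODS*, 2023.

R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 21, 2007.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

L. Patel, P. Kraft, C. Guestrin, and M. Zaharia. ACORN: Performant and predicate-agnostic search over vector embeddings and structured data. arXiv:2403.04871, 2024.

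H. Xu, G. Blelloch, L. Dhulipala, L. Gottesbüren, R. Jayaram, and J. Łącki. JAG: Joint attribute graphs for filtered nearest neighbor search. arXiv:2602.10258, 2026.

## A Omitted Details of Section 4

*Proof of Lemma 4.2.* Let $r_1=\|q-o\|$ and $r_2=\|x-o\|$. Since $\cos\varphi\ge0$,
$$\|q-x\|^2\ge r_1^2+r_2^2-2r_1r_2\cos\varphi\ge(1-\cos\varphi)(r_1^2+r_2^2).$$
The second claim follows from $(r_1+r_2)^2\le2(r_1^2+r_2^2)$ and $1-\cos\varphi=2\sin^2(\varphi/2)$. ∎

### A.1 The median walk

Let $\pi$ be a distribution on $P$. A *$\xi$-center* of $\pi$ is a point $o$ together with vectors $e(x)$, for $x\in P$, such that:

- $e(x)=(x-o)/\|x-o\|$ when $x\ne o$;
- $\|e(x)\|\le1$ when $x=o$;
- $\|\sum_x\pi(x)e(x)\|\le\xi$.

A minimizer of $\sum_x\pi(x)\|x-o\|$ has $0$ in its subdifferential, so it gives a $0$-center. We allow $\xi>0$ only to make the computation efficient (Section A.4).

**Parameters.** Since $0<\varphi<\varphi_*$, we can write $\varphi=\theta_1+\theta_2$ with
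$$0<\theta_1<\arcsin\sqrt{u/(1+u)},\qquad 0<\theta_2<\arcsin\sqrt{v/(1+u)}.$$
These angles satisfy
$$(1+u)\cos^2\theta_1>1,\qquad v\cos^2\theta_1>\sin^2\theta_2. \tag{3}$$
For a large constant $R$, set
$$a=R\cos\theta_1-3,\quad b=R\cos\theta_2-3,\quad p=\tfrac13e^{-R^2/2-3R},\quad M=\lceil2/p\rceil,\quad \tau=2e^{-a^2/2}.$$
Then
$$\ln(M\tau^{1+u})=\tfrac{R^2}2\big(1-(1+u)\cos^2\theta_1\big)+O(R),$$
$$\ln(Me^{-b^2/2}\tau^v)=\tfrac{R^2}2\big(\sin^2\theta_2-v\cos^2\theta_1\big)+O(R).$$
By (3), we can fix $R$ so that $a,b\ge1$ and
$$M\tau^{1+u}\le\tfrac12,\qquad Me^{-b^2/2}\tau^v\le\tfrac12. \tag{4}$$
In particular, $\tau<1$. Finally, let $J=\lceil4a^4/p\rceil$ and $\xi=\sqrt p/(2a)$. All these constants depend only on $u$, $v$ and $\varphi$.

**One walk on a set $P$.** Start with $L_0(x)=1$ for all $x\in P$. For $t=1,\dots,J$:

1. Let $\pi_t(x)$ be proportional to $w(x)L_{t-1}(x)$, and take a $\xi$-center $(o_t,e_t)$ of $\pi_t$.
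2. Draw a fresh vector $g_t\sim\mathcal N(0,I_d/J)$.
3. Set $L_t(x)=L_{t-1}(x)\exp\big(a\langle g_t,e_t(x)\rangle-\frac{a^2}{2J}\|e_t(x)\|^2\big)$.

For a query $q$, let $f_t=(q-o_t)/\|q-o_t\|$, with $f_t=0$ if $q=o_t$. Define
$$Z(x)=\sum_{t=1}^J\langle g_t,e_t(x)\rangle,\qquad Y(q)=\sum_{t=1}^J\langle g_t,f_t\rangle,\qquad W_t=\frac1{w(P)}\sum_{x\in P}w(x)L_t(x).$$
The *child* is $P'=\{x\in P:Z(x)\ge a\}$ if $W_J\le2$, and is empty otherwise. The query *enters* the child if $Y(q)\ge b$.

**Lemma A.1.** *For every $q\in\mathbb R^d$ and $x\in P$:*

*(i) $w(P')\le\tau w(P)$ always.*

*(ii) The query enters with probability at most $e^{-b^2/2}$.*

*(iii) With probability at least $p$, either some $o_t$ catches $(q,x)$, or $x\in P'$ and the query enters.*

*Proof.* (i) Suppose $P'$ is nonempty, so $W_J\le2$. Every $y\in P'$ has $L_J(y)\ge e^{aZ(y)-a^2/2}\ge e^{a^2/2}$. Hence $e^{a^2/2}w(P')\le2w(P)$.

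(ii) The vector $f_t$ is determined by $g_1,\dots,g_{t-1}$ and has norm at most $1$. Successive conditioning gives $\mathbb Ee^{bY(q)}\le e^{b^2/2}$. Now apply Markov's inequality.

(iii) *Step 1: the total weight is stable.* Each $L_t(y)$ is a martingale, so $\mathbb EW_J=1$. The Gaussian moment generating function gives
$$\mathbb E\left[\frac{W_t^2}{W_{t-1}^2}\,\middle|\,g_1,\dots,g_{t-1}\right]=\sum_{y,z\in P}\pi_t(y)\pi_t(z)\exp\Big(\frac{a^2}J\langle e_t(y),e_t(z)\rangle\Big).$$
We have $a^2/J\le1$, and $e^s\le1+s+s^2$ for $|s|\le1$. The right side is therefore at most
$$1+\frac{a^2}J\Big\|\sum_y\pi_t(y)e_t(y)\Big\|^2+\frac{a^4}{J^2}\le1+\frac{p}{2J}.$$
Thus $\operatorname{Var}W_J\le e^{p/2}-1\le p$. By Chebyshev's inequality,
$$\Pr[W_J>2]\le p. \tag{5}$$

*Step 2: steering the pair.* We define vectors $h_t$ for the analysis only. If $o_t$ catches $(q,x)$, let $h_t=0$. Otherwise $e_t(x)$ and $f_t$ are unit vectors at an angle less than $\theta_1+\theta_2$. In that case, choose a unit vector $h_t$ on the arc between them with
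$$\langle h_t,e_t(x)\rangle\ge\cos\theta_1,\qquad\langle h_t,f_t\rangle\ge\cos\theta_2.$$
In both cases $h_t$ is determined by $g_1,\dots,g_{t-1}$.

Let $\widetilde\Pr$ be the probability measure whose density with respect to the original one is
$$\Lambda=\prod_{t=1}^J\exp\Big(R\langle g_t,h_t\rangle-\frac{R^2}{2J}\|h_t\|^2\Big).$$
Under $\widetilde\Pr$, the vector $\tilde g_t=g_t-Rh_t/J$ has law $\mathcal N(0,I_d/J)$ conditionally on the past. So each of the sums
$$\sum_t\langle\tilde g_t,e_t(x)\rangle,\qquad\sum_t\langle\tilde g_t,f_t\rangle,\qquad\sum_t\langle\tilde g_t,h_t\rangle$$
has mean $0$ and variance at most $1$ under $\widetilde\Pr$. Let $E$ be the event that all three lie in $[-3,3]$. Chebyshev's inequality gives $\widetilde\Pr[E]\ge2/3$.

On $E$,
$$\ln\Lambda=R\sum_t\langle\tilde g_t,h_t\rangle+\frac{R^2}{2J}\sum_t\|h_t\|^2\le3R+\frac{R^2}2.$$
Therefore $\Pr[E]\ge\frac23e^{-3R-R^2/2}=2p$.

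If $E$ holds and no $o_t$ catches the pair, then $Z(x)\ge R\cos\theta_1-3=a$ and $Y(q)\ge R\cos\theta_2-3=b$. So $E\cap\{W_J\le2\}$ implies the event in (iii). By (5), it has probability at least $p$. ∎

### A.2 Proof of Theorem 4.3

Start with $P=X$. At each node $P$, run $M$ independent walks and recurse independently on their nonempty children. The hubs of $P$ are the $MJ$ centers of these walks. Store the centers and the Gaussian vectors. A query visiting $P$ computes its $M$ scores in $O(d)$ time and visits the children it enters.

By Lemma A.1(i), a node at depth $j$ has weight at most $\tau^jN$. Nonempty sets have weight at least $1$, so the tree is finite.

(a) There are at most $M^j$ nodes at depth $j$. By (4), they contribute at most $2^{-j}N^{1+u}$. Sum over $j$.

(b) By Lemma A.1(ii), the expected number of visited nodes at depth $j$ is at most $(Me^{-b^2/2})^j$. By (4), their expected contribution is at most $2^{-j}N^v$. Sum over $j$.

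(c) We prove the claim for the tree rooted at any $P\ni x$, by induction on $|P|$. Call a walk successful if one of its centers catches $(q,x)$, or if $q$ enters its child, $x$ belongs to that child, and the claimed event occurs in the child's subtree.

Children are proper subsets of $P$. Lemma A.1(iii) and the induction hypothesis thus show that each walk succeeds with probability at least $p/2$. When $|P|=1$, the child is empty and no hypothesis is needed. The $M$ walks and their subtrees are independent, so all fail with probability at most $(1-p/2)^M\le e^{-1}<1/2$. ∎

### A.3 Proofs of Theorem 4.1 and its corollaries

**Lemma A.2.** *Suppose a $(u,v)$-index is available, with $u>0$ and $0<v<1$. Any ordered set $P$ can be stored in space $O(s_0w(P)^{1+u})$ so that the first $k$ points of $F\cap P$, or all of them if there are fewer, can be found in expected time $O(t_0k^{1-v}w(P)^v)$.*

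*Proof.* Split $P$ into a prefix, one point and a suffix, where the prefix and suffix each have weight at most $w(P)/2$. Recurse down to singletons, discarding empty parts. Build the index on $P$ and on every part.

The parts at depth $j$ are disjoint and have weight at most $2^{1-j}w(P)$. Their indices take space at most $s_0w(P)(2^{1-j}w(P))^u$. Summing over $j$ gives the space bound.

For a query, traverse the parts from left to right, skip those with no feasible point, and stop after $k$ outputs. Every expanded part contains an output. So at depth $j$ we expand at most $\min(k,2^j)$ non-singleton parts. Each has weight at most $2^{-j}w(P)$ and causes at most three probes. The expected time is
$$O\Big(t_0\sum_{j\ge0}\min(k,2^j)\,(2^{-j}w(P))^v\Big)=O(t_0k^{1-v}w(P)^v).\qquad∎$$

*Proof of Theorem 4.1.* Let $\varphi=2\arcsin(1/C)<\varphi_*$, and build seven independent hub trees. For each node $P$ and each of its hubs $o$, apply Lemma A.2 to $P$ ordered by distance from $o$.

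A query takes the first feasible point for every hub of every visited node, and returns the candidate closest to $q$. The roots are always visited, so there is a candidate exactly when $F\ne\emptyset$.

Since $w(P)\ge1$, a node costs $O((s_0+d)w(P)^{1+u})$ space, and a visit costs $O((t_0+d)w(P)^v)$ expected time. Theorem 4.3(a) and (b) give the stated bounds.

Let $x$ be a nearest point of $F$. With probability at least $1-2^{-7}>0.99$, some visited node contains $x$ and has a hub $o$ that catches $(q,x)$. The candidate $y$ of this hub satisfies $\|y-o\|\le\|x-o\|$. By Lemma 4.2,
$$\|q-y\|\le\|q-o\|+\|x-o\|\le C\|q-x\|.\qquad∎$$

*Proof of Corollary 4.4.* Use $\lceil\log_2(100k)\rceil$ trees. Take up to $k$ candidates per hub, and return the $k$ closest distinct candidates. A hub of $P$ supplies at most $\min(k,w(P))\le k^{1-v}w(P)^v$ candidates, so the resource bounds follow as above.

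Let $x_1,x_2,\dots$ be the points of $F$ in order of distance from $q$, and let $k'=\min(k,|F|)$. With probability $0.99$, for each $j\le k'$, some visited node contains $x_j$ and has a hub that catches $(q,x_j)$. Assume this, and fix $i\le k'$.

If $x_1,\dots,x_i$ are all candidates, the guarantee for $i$ holds. Otherwise some $x_j$ with $j\le i$ was not output by the hub that catches it. That hub output $k$ points at least as close to itself as $x_j$ is. By Lemma 4.2, each of them is within $C\|q-x_j\|\le C\|q-x_i\|$ of $q$. ∎

*Proof of Corollary 4.5.* On a subset of $s\ge\sqrt n$ points we have $m\le2\lambda\log s$, so the assumed structure applies. Smaller subsets are scanned, which takes time $O(s)$ because each label set fits in $O(1)$ words. In both cases the time is $O(n^\delta s^{1-2\delta})$.

This is a $(0.1,1-2\delta)$-index with $s_0=O(1)$ and $t_0=O(n^\delta)$. Equality in (2) gives
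$$\cos\varphi_*\le\frac{1-\sqrt{1-2\delta}}{\sqrt{0.1}}<7\delta.$$
Hence $C_*^2<2/(1-7\delta)$, and Theorem 4.1 applies. ∎

### A.4 Preprocessing time

Suppose the coordinates are integers of absolute value at most $\Delta$. We show that the hub tree and the sorted orders can be computed with $N^{1+u}\operatorname{poly}(d,\log(N\Delta))$ real operations. By Theorem 4.3(a), it suffices to find a $\xi$-center with $|P|\operatorname{poly}(d,\log2\Delta)$ operations.

Let $\zeta=\xi^2/64$ and $\Phi(o)=\sum_x\pi(x)\sqrt{\|x-o\|^2+\zeta^2}$. This function is convex and $1$-Lipschitz, and its gradient is $(1/\zeta)$-Lipschitz. Its minimizer lies in the convex hull of $P$. Within the stated time, the ellipsoid method finds $o'$ with $\Phi(o')\le\min\Phi+\zeta\xi^2/8$. Smoothness then gives $\|\nabla\Phi(o')\|\le\xi/2$. Equivalently, the vectors
$$e'(x)=\frac{x-o'}{\sqrt{\|x-o'\|^2+\zeta^2}}$$
have a $\pi$-mean of norm at most $\xi/2$.

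If a vector of $P$ lies within $\xi/16$ of $o'$, let $o$ be that vector. Otherwise let $o=o'$. For $x=o$, set $e(x)=e'(x)$.

Every other $x$ has $\|x-o'\|\ge\xi/16$, because distinct data vectors are at least $1$ apart. Normalizing $e'(x)$ changes it by at most $16\zeta/\xi=\xi/4$. Moving the center from $o'$ to $o$ changes the resulting unit vector by at most $2\|o-o'\|/\|x-o\|\le\xi/8$. So $(o,e)$ is a $\xi$-center.

## B Omitted Proofs of Section 5

Both lower bounds begin by turning a scheme into a covering.

**Lemma B.1.** *Let $(q,x)$ be a random pair with $x\in X$, and assign a decoy set $D(q)\subseteq X$ to each $q$. Suppose that, with probability at least $0.9$, every $y\in D(q)$ satisfies $\|q-y\|>C\|q-x\|$.*

*Given a $C$-approximate black-box scheme, put $\mathsf S'=10(\mathsf S+n)$ and $\mathsf T'=10(\mathsf T+1)$. Then there are a fixed family $\mathcal B$ and subfamilies $\mathcal B(q)\subseteq\mathcal B$ with*
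$$\sum_{B\in\mathcal B}|B|^{1+u}\le\mathsf S',\qquad\sum_{B\in\mathcal B(q)}|B|^v\le\mathsf T',\qquad\Pr\Big[x\in\bigcup_{B\in\mathcal B(q)}B\Big]\ge\frac12 .$$
*With listing probes, each $B\in\mathcal B(q)$ contains at most $\mathsf T'$ points of $D(q)$. With emptiness probes, it contains none.*

*Proof.* Modify the scheme to index all singletons and to probe its answer before returning it. This adds at most $n$ to the space charge and $1$ to the query charge. Run it on $F=D(q)\cup\{x\}$, with an index that lists decoys first, in a fixed order.

By Markov's inequality and a union bound, the following all hold with probability at least $0.6$:

- every decoy is farther than $C\|q-x\|$ from $q$;
- the answer is correct;
- the charges are at most $\mathsf S'$ and $\mathsf T'$.

Fix the coins so that this event still has probability at least $0.6$ over $(q,x)$. This fixes $\mathcal B$. On the event, $x\notin D(q)$ and the answer is $x$.

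Now consider the *reference run* on the filter $D(q)$, stopped before its charge exceeds $\mathsf T'$. It depends only on $q$. Let $\mathcal B(q)$ consist of the sets probed in this run that meet the stated bound on decoys.

On the event above, compare the actual run with the reference run. They agree until some reply differs. This happens within the budget, and at the latest when $\{x\}$ is probed. The first differing reply concerns a set $B\ni x$ probed in both runs. If it is an emptiness reply, then $B\cap D(q)=\emptyset$. If it is a listing reply, then all of $B\cap D(q)$ has already been listed and paid for. In either case $B\in\mathcal B(q)$. ∎

### B.1 Proof of Theorem 5.2

Let $\mu$ be the uniform measure on $\{\pm1\}^d$. We use two standard facts.

*Hypercontractivity* (O'Donnell, 2014, Chapters 9–10). Let $0<\alpha<1$. Draw $q$ uniformly, and obtain $z$ by flipping each coordinate independently with probability $(1-\alpha)/2$. For every $r>0$ and all real functions $f,g$,
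$$\mathbb E[f(q)g(z)]\le\|f\|_{1+r}\,\|g\|_{1+\alpha^2/r}. \tag{6}$$

*Concentration.* If $A$ and $H$ are at Hamming distance at least $\gamma d$, then
$$\mu(A)\mu(H)\le e^{-\gamma^2d}. \tag{7}$$
To see this, let $f$ be the Hamming distance to $A$. The bounded differences inequality (Boucheron et al., 2013) gives $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2d/8}$ for all real $s$. So for $s>0$,
$$\mu(A)\mu(H)e^{s\gamma d}\le\mathbb Ee^{-sf}\,\mathbb Ee^{sf}\le e^{s^2d/4}.$$
Take $s=2\gamma$.

**Parameters.** Since $C<C_*$, there is $\varphi\in(\varphi_*,\pi/2)$ with $C\sin(\varphi/2)<1$. Put $\alpha=\cos\varphi$, and choose $\gamma\in(0,1)$ with
$$C^2(1-\alpha)/2<1-\gamma. \tag{8}$$

By (2), $(\sqrt v+\alpha\sqrt u)^2<1-\alpha^2$. Also, $\inf_{r>0}(ur+\alpha^2v/r)=2\alpha\sqrt{uv}$. So some $r>0$ satisfies
$$ur+\alpha^2v/r<1-v-\alpha^2(1+u).$$
With $p_1=1/(1+r)$ and $p_2=r/(r+\alpha^2)$, this rearranges to
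$$p_1v+(1-p_1)(1+u)<p_2.$$
We may therefore fix $\kappa>0$ such that $\theta=p_1-\kappa$ is positive and
$$\theta v+(1-\theta)(1+u)\le p_2-\kappa. \tag{9}$$
Finally, let $L=\lceil6/(1-v)\rceil$ and $\eta=\frac12\min\{1-v,\ \kappa\gamma^2/L\}$.

**The instance.** For large $d$, let $X$ contain $\ell=2^{(L-1)d}$ copies of each vertex of the cube, so $n=2^{Ld}$. Draw $(q,z)$ as in (6), and let $x$ be a uniformly random copy of $z$. The decoys $D(q)$ are the points at Hamming distance more than $(1-\gamma)d$ from $q$.

Squared Euclidean distance is four times Hamming distance. By (8) and the law of large numbers, the hypothesis of Lemma B.1 holds for large $d$.

Suppose that $\mathsf S<n^{1+u+\eta}$ and $\mathsf T<n^{v+\eta}$, and apply the lemma. Then $\mathsf S'\le20n^{1+u+\eta}$ and $\mathsf T'\le20n^{v+\eta}$. For $B\in\mathcal B$, define
$$A_B=\{q:B\in\mathcal B(q)\},\qquad a_B=\mu(A_B),\qquad b_B=|B|/n.$$
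Let $f_B(z)\in[0,1]$ be the fraction of the copies of $z$ that lie in $B$, so $\mathbb Ef_B=b_B$. The two charge bounds give
$$\sum_Ba_Bb_B^v\le20n^\eta,\qquad\sum_Bb_B^{1+u}\le20n^\eta. \tag{10}$$

**Large sets are rarely useful.** We claim that every $B\in\mathcal B$ satisfies
$$a_Bb_B\le40e^{-\gamma^2d}. \tag{11}$$
If $\ell b_B/2\le\mathsf T'$, then
$$b_B\le40\cdot2^dn^{-(1-v)/2}\le40\cdot4^{-d},$$
which implies (11).

Otherwise, let $H=\{z:f_B(z)\ge b_B/2\}$. Then $\mu(H)\ge b_B/2$, and every vertex of $H$ has more than $\mathsf T'$ copies in $B$. Those copies cannot be decoys for any $q\in A_B$. So $A_B$ and $-H$ are at Hamming distance at least $\gamma d$, and (7) gives (11).

**Counting.** We apply, in order, the covering property, (6) with $0\le f_B\le1$, then (9) and (11), and finally Hölder's inequality with (10):
$$
\begin{aligned}
\frac12&\le\sum_B\mathbb E[\mathbf 1_{A_B}(q)f_B(z)]\le\sum_Ba_B^{p_1}b_B^{p_2}\\
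&\le(40e^{-\gamma^2d})^\kappa\sum_B(a_Bb_B^v)^\theta\,(b_B^{1+u})^{1-\theta}
\le20\cdot40^\kappa\,e^{-\kappa\gamma^2d}\,n^\eta .
\end{aligned}
$$
Since $n^\eta\le e^{\kappa\gamma^2d/2}$, the last expression tends to $0$ as $d$ grows. This is a contradiction for all large $d$. ∎

### B.2 Proof of Theorem 5.3

Let $d=\lceil20\ln n\rceil$, and let $X$ consist of $n$ unit vectors at pairwise distance at least $1$. Such a set exists because two random normalized sign vectors have inner product above $1/2$ with probability at most $e^{-d/8}\le n^{-2.5}$.

Draw $q\sim\mathcal N(0,I_d/d)$ and, independently, a uniform $x\in X$. Set
$$D(q)=\{y\in X:\langle q,y\rangle<-6\varepsilon\}.$$
With probability $1-o(1)$, we have $\|q\|^2\ge1-\varepsilon$ and $\|q-x\|^2\le2+\varepsilon$. Every decoy $y$ then satisfies
$$\|q-y\|^2>2+11\varepsilon>(1+\varepsilon)^2(2+\varepsilon).$$
So Lemma B.1 applies, with $\mathsf S'\le20n^{1+\varepsilon^2}$.

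For nonempty $B\subseteq X$, let $U_B=\max_{y\in B}\langle-q,y\rangle$. Sudakov's minoration and Gaussian concentration (Boucheron et al., 2013) give an absolute constant $c_1>0$ such that, for all $t>0$,
$$\mathbb EU_B\ge c_1\sqrt{\frac{\ln|B|}d},\qquad\Pr[U_B\le\mathbb EU_B-t]\le e^{-dt^2/2}.$$

Set $K=21\cdot144/c_1^2$, and call $B$ *large* if $|B|\ge n^{K\varepsilon^2}$. Since $d\le21\ln n$, a large set has $\mathbb EU_B\ge12\varepsilon$. Therefore
$$\Pr[B\cap D(q)=\emptyset]=\Pr[U_B\le6\varepsilon]\le e^{-18\varepsilon^2d}\le n^{-2\varepsilon^2}.$$
As $x$ is independent of $q$, the large sets of $\mathcal B(q)$ cover $x$ with probability at most
$$n^{-2\varepsilon^2}\sum_{B\in\mathcal B}\frac{|B|}n\le20n^{-\varepsilon^2}\le\frac14$$
for large $n$.

The other sets of $\mathcal B(q)$ must then cover $x$ with probability at least $1/4$. Each of them satisfies $|B|\le n^{K\varepsilon^2\delta}|B|^{1-\delta}$, so together they contain at most $n^{K\varepsilon^2\delta}\,\mathsf T'$ points. Hence $10(\mathsf T+1)=\mathsf T'\ge n^{1-K\varepsilon^2\delta}/4$. ∎

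## C Missing Details of Section 6

*Proof of Lemma 6.2.* Translate so that $o=0$. Choose a distribution $\pi$ on $G$ that minimizes $\mathbb E_\pi\|y\|^2+\|\bar y\|^2$, where $\bar y=\mathbb E_\pi y$. For any $x\in G$, the derivative of this objective in the direction of the point mass at $x$ is nonnegative:
$$\|x\|^2-\mathbb E_\pi\|y\|^2+2\langle\bar y,x-\bar y\rangle\ge0.$$
It follows that
$$
\begin{aligned}
\mathbb E_\pi\|q-y\|^2&=\|q\|^2-2\langle q,\bar y\rangle+\mathbb E_\pi\|y\|^2\\
&\le\|q\|^2+\|x\|^2+2\langle\bar y,x-q\rangle-2\|\bar y\|^2\\
&\le\|q\|^2+\|x\|^2+\tfrac12\|x-q\|^2.\qquad∎
\end{aligned}
$$

*Proof of Theorem 6.1.* Choose $\varphi\in(0,\varphi_*)$ such that
$$C_0^2:=\frac1{1-\cos\varphi}+\frac12<C^2.$$
Build a hub tree, with a group index on every node $P$. For each group of $P$ and each hub of $P$, store one independent sample from the distribution of Lemma 6.2.

A query runs the group index at every visited node, collects the representatives of the returned groups, and keeps the one closest to $q$. All candidates lie in $F$, and the root supplies one whenever $F\ne\emptyset$. Each group has $O(1)$ representatives, so Theorem 4.3(a) and (b) give the space and time bounds.

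Let $x$ be a nearest point of $F$. With probability at least $1/2$, some visited node contains $x$ and has a hub $o$ that catches $(q,x)$. One of the groups returned at this node contains $x$. Condition on the tree and on the behavior of the indices. By Lemmas 6.2 and 4.2, the representative $y$ of this group for $o$ satisfies
$$\mathbb E\|q-y\|^2\le C_0^2\|q-x\|^2.$$
By Markov's inequality, $\|q-y\|\le C\|q-x\|$ with conditional probability at least $1-C_0^2/C^2$.

One copy of the structure thus succeeds with probability at least $\frac12(1-C_0^2/C^2)>0$. A constant number of independent copies raises this to $0.99$. ∎
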